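\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\snr}{\mathsf{SNR}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\RD}{\mathrm{RD}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Over-the-Air Model Aggregation Can Exploit\\ Any Temporal Correlation in Wireless Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated edge learning (FEEL) can save uplink resources by compressing model updates across rounds, or by summing them over the air. The two are hard to combine, since a good compressor is nonlinear and no device sees the sum to be compressed. In this work, we show that they can always be combined. Suppose that an encoder knowing the past and future updates of all devices could describe the aggregated trajectory with $B$ bits and total squared error $D$. At any fixed signal-to-noise ratio, we give a zero-delay protocol for the Gaussian multiple access channel with error $(1+\epsilon)D$ and $O(B/\epsilon)$ channel uses, plus a polylogarithmic overhead per round. The constants do not depend on the dimension, the number of devices or their heterogeneity, and the updates need no statistical model. Consequently, Shannon's rate-distortion function of the aggregate characterizes the cost of over-the-air aggregation for every bounded source, up to constant factors in rate and distortion and this overhead. The factor $1/\epsilon$ is necessary up to a logarithm. When the benchmark is time-correlated sparsification with the best masks in hindsight, the protocol runs in polynomial time.
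\end{abstract}

\section{Introduction}

In federated edge learning (FEEL), $N$ devices train a $d$-dimensional model over $T$ rounds, and a base station (BS) must learn the average of their updates in every round. The shared wireless uplink limits how accurately this can be done.

One remedy is compression with error feedback \cite{stich,karimireddy}. Time-correlated sparsification (TCS) \cite{tcs} saves more by reusing the positions of important coordinates across rounds. Compression enters the convergence bounds of such methods through the \emph{total error}, which is the sum over rounds of the squared norm of the undelivered update. Sahu et al.\ \cite{sahu} proposed minimizing it under a total communication budget. They solved a simplified version for sparsifiers, in which the vectors to be compressed do not depend on earlier compression decisions.

The other remedy is over-the-air computation, where the channel adds the transmitted signals \cite{nazer,zhu,amiri}. However, addition does not commute with nonlinear compression. Sun, Zhou, Niu and G\"und\"uz \cite{sun} address this conflict with TCS-H, which aggregates a common time-correlated mask over the air and sends private masks through orthogonal digital links. Fan, Yuan and Zhang \cite{fan} use linear projections and a receiver matched to a Markov model, analyzed by state evolution. Each design handles one kind of temporal structure. This leaves a basic question open: \emph{how much of the gain from temporal correlation can be kept when aggregation takes place over the air?}

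The natural benchmark is an encoder that sees the whole aggregated trajectory in advance. Classical bounds on the loss from distributed encoding \cite{zamir,wagner} or from zero delay \cite{derpich} are additive constants per source symbol. Here they amount to order $dT$ bits, which can exceed the entire budget of a sparsifier. Sharper results concern Gauss--Markov sources \cite{stavrou,kostina}, or use a causal or limited-delay benchmark \cite{linder,weissman,atay}. Compression-based sensing \cite{jalali,jalal} handles general structure, but for one vector observed at one place. To our knowledge, no dimension-free multiplicative guarantee was known for causally aggregating general distributed updates over a noisy channel.

In this paper, we propose \emph{modulo trajectory filtering} (MTF), which keeps the whole gain up to constant factors. Devices send random projections of their cumulative updates, reduced modulo a scale chosen by the BS. They use no masks and no orthogonal links, and all knowledge of temporal structure resides at the BS. Theorem~\ref{thm:main} shows that MTF competes with any compressor on every update sequence, including sequences generated in response to its own outputs. Theorem~\ref{thm:rd} deduces the rate-distortion characterization. Theorem~\ref{thm:eps} shows that no protocol has a substantially better trade-off between excess error and channel uses.

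Several ingredients are borrowed. Modulo transmission comes from \cite{nazer,kochman}, and periodic random features from \cite{rahimi,boufounos}. Shrinking the measurement scale and stopping by validation appear in \cite{baraniuk,malioutov}. The receiver uses exponential weights with a relative-entropy oracle inequality, as in \cite{dalalyan}, and is motivated by Duncan's relation between information and causal estimation error \cite{duncan}. The main step is to make one filter accumulate the same precision in every round, while each measurement is paid for by the benchmark's description length or by its error. The proof of Theorem~\ref{thm:eps} adapts the Hellinger method of \cite{baryossef}, whose gap problem was connected to sparse recovery in \cite{price}.

\section{Modulo Trajectory Filtering for FEEL}

In round $t$, device $n$ computes an update $g_{t,n}\in\mathbb{R}^d$. Define
\[
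s_{t,n}=\sum_{\tau\le t}g_{\tau,n},\qquad s_t=\frac1N\sum_{n=1}^N s_{t,n}.
\]
Our only assumption on their size is $\|s_t\|\le R$ for a known $R$, where $\|\cdot\|$ is the Euclidean norm. The individual vectors may be arbitrarily large. They are fixed at the start of the uplink phase of round $t$, and may depend on everything that happened earlier.

One uplink channel use delivers $\sum_nX_n+Z$, where $X_n^2\le P$ and $Z\sim\mathcal N(0,\sigma_0^2)$ is fresh noise. Let $\snr=P/\sigma_0^2$. The downlink is noiseless, and fresh common randomness is available in each round. The BS decides when a round ends, and then outputs an estimate $\hat s_t$ with zero delay. As in \cite{sun}, rounds may have different lengths, and the cost is the total number $U$ of channel uses. The total error is
\[
\Err=\sum_{t=1}^T\|s_t-\hat s_t\|^2 .
\]
For error feedback over a noiseless link, $s_t-\hat s_t$ is the average of the devices' error vectors.

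The BS chooses a probability measure $\mu$ on trajectories $y=(y_1,\dots,y_T)\in(\mathbb R^d)^T$. We do not assume that $s$ is drawn from $\mu$. A benchmark is any probability measure $\rho$ on trajectories, possibly chosen in hindsight. Its description length is the relative entropy $\KL(\rho\|\mu)$, in nats, and its error is
\[
D(\rho)=\int D(y)\,d\rho(y),\qquad D(y)=\sum_{t=1}^T\|s_t-y_t\|^2 .
\]

Fix $\lambda>0$, $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, and put $\alpha=\epsilon/40$ and $\eta=1/130$. The parameter $\lambda$ trades error against channel uses. We write $\Proj_{c,r}$ for projection onto the ball with center $c$ and radius $r$. The symbols $C$, $O(\cdot)$ and $\Omega(\cdot)$ involve absolute constants only. Each round of MTF has three components.

\emph{1) Local Training:} Each device receives $w_{t-1}=w_0+\hat s_{t-1}$, where $\hat s_0=0$, computes $g_{t,n}$ by any rule, and updates $s_{t,n}$.

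\emph{2) Modulo Probing:} A \emph{probe at scale $\Delta$} uses a fresh common vector $a\sim\mathcal N(0,I_d)$. Device $n$ reduces $\ip{a}{s_{t,n}}/(N\Delta)$ modulo $2\pi$ to a phase $\varphi_n\in[-\pi,\pi)$. The phases are summed over the air, and the BS obtains
\begin{equation}\label{eq:probe}
\theta=\ip{a}{s_t}/\Delta+\xi \pmod{2\pi}.
\end{equation}
Here $\xi$ is symmetric and independent of $a$ and the past, and $\kappa=\E\cos\xi\in[e^{-1/2},1]$ is known. Lemma~\ref{lem:channel} implements this operation. For $u\in\mathbb R^d$, write $\psi(u)=\theta-\ip{a}{u}/\Delta$.

\emph{3) Trajectory Filtering:} The BS keeps weights $W(y)$, which start at $1$ and are never reset between rounds. Let $p$ be the probability measure proportional to $W\,d\mu$. The BS also keeps an anchor $c$, intended to be within distance $\Delta$ of $s_t$. Its current estimate is
\begin{equation}\label{eq:center}
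u=\Proj_{c,\Delta}(\tilde m),\qquad
\|\tilde m-\bar m\|\le\alpha\Delta,\qquad
\bar m=\int\Proj_{c,65\Delta}(y_t)\,dp(y).
\end{equation}
One may take $\tilde m=\bar m$, or any such approximation computed from $(p,c,\Delta)$ and independent randomness. An \emph{update} takes one fresh probe and sets
\begin{equation}\label{eq:update}
W(y)\leftarrow W(y)\,e^{\ip{G}{z(y)}-3\|z(y)\|^2},\qquad
G=a\sin\psi(u),\qquad z(y)=\eta\,\frac{y_t-u}{\Delta}.
\end{equation}

\section{Scale Selection and Channel Implementation}

A probe is informative only if $\Delta$ is comparable to $\|s_t-u\|$. Algorithm~\ref{alg} therefore proceeds in stages of decreasing scale. Let
\[
J=1+\lceil\log_2(1+R/\sqrt\lambda)\rceil,\quad
m_1=\lceil13R^2/\lambda\rceil,\quad
m_0=\lceil338\,\alpha^{-2}\ln(8TJm_1/\delta)\rceil .
\]
Each stage starts with $m_0$ \emph{reference probes}, which never enter \eqref{eq:update}. They define
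\[
\hat\beta(u)=\max\Big\{\frac1{13},\ \frac1{m_0}\sum_{i=1}^{m_0}\cos\psi_i(u)\Big\}.
\]

\begin{algorithm}[h]
\caption{Aggregation in Round $t$ of MTF}\label{alg}
\begin{algorithmic}[1]
\State $c\gets0$, $\Delta\gets R$. Start an empty list for this round.
\While{$\Delta^2\ge\lambda/\alpha$}
\State Start a stage by collecting $m_0$ reference probes at scale $\Delta$.
\Loop
\State Compute $u$ by \eqref{eq:center}.
\If{$\hat\beta(u)\ge0.925\kappa$}
\State Set $c\gets u$ and $\Delta\gets\Delta/2$, and leave the inner loop.
\EndIf
\State Perform the update \eqref{eq:update}. List $u$ with weight $\omega=\hat\beta(u)/\Delta^2$.
\If{the listed weights sum to at least $1/\lambda$}
\State \Return the weighted average of the listed points.
\EndIf
\EndLoop
\EndWhile
\State \Return $c$.
\end{algorithmic}
\end{algorithm}

The output $\hat s_t$ is $\Proj_{0,R}$ of the returned point. This projection cannot increase the error. A round always has at most $J$ stages, and at most $m_1$ updates because $\omega\ge1/(13R^2)$. Within a round, the devices only need to be told when to halve $\Delta$ and when to stop.

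Define the logarithmic factor $\Gamma$, the overhead $U_0$ and the channel factor $\chi$ by
\[
\Gamma=\ln\frac{T(2+R^2/\lambda)}{\delta},\quad
U_0=\Big(1+\frac1{\snr}\Big)\frac{T\Gamma^2}{\epsilon^2},\quad
\chi=\frac1{\snr}+\min\Big\{1,\frac{\ln(2N)}{\ln(2+\snr)}\Big\}.
\]

\begin{lemma}\label{lem:channel}
MTF can be implemented so that a run with $m$ updates has $U\le C(\chi m+U_0)$. With probability at least $1-\delta/4$, the run coincides with one that uses exact probes \eqref{eq:probe}.
\end{lemma}

\begin{proof}
Note that $Jm_0=O(\Gamma^2/\epsilon^2)$. Choose a prime $Q\in(3\sqrt N,6\sqrt N]$.

Suppose that $\snr<16(NQ)^2$. Each device sends $\sqrt P\varphi_n/\pi$ in $\lceil\pi^2/\snr\rceil=O(\chi)$ channel uses. Averaging and rescaling gives \eqref{eq:probe} exactly, with Gaussian $\xi$ of variance at most $1$.

Otherwise, let $\ell\ge1$ be the largest integer with $(NQ)^\ell\le\sqrt{\snr}/4$. Then $1/\ell=O(\chi)$. Each device adds to its phase an independent dither, uniform on $[0,2\pi/Q)$ and known to the BS, and rounds to the nearest multiple of $2\pi/Q$. Given the sum of the indices modulo $Q$, the BS subtracts the dithers and obtains \eqref{eq:probe}. The noise is a sum of $N$ independent uniform variables on $[-\pi/Q,\pi/Q]$, independent of the phases. Hence $\kappa\ge1-N\pi^2/(6Q^2)>e^{-1/2}$.

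To deliver these sums, take a linear code over $\mathbb F_Q$ of length $m_0$, dimension at least $m_0/6$ and distance at least $m_0/4$, which exists by the Gilbert--Varshamov bound. In one block, each device encodes its indices into $\ell$ codewords. It uses the $\ell$ symbols in each position as the digits of an integer in base $NQ$, and sends that integer times $\sqrt P/(NQ)^\ell$. The sum has no carries, and its possible values are at least $4\sigma_0$ apart. Rounding thus errs with probability below $1/16$, independently across positions. By linearity and Hoeffding's inequality, all $\ell$ sums are decoded except with probability $e^{-m_0/128}$.

A block carries at least $\ell m_0/6$ probes. The BS uses them in order and discards any left at the end of a stage. Thus $U\le6m/\ell+7TJm_0$. There are at most $8TJm_1$ blocks, so the probability of any decoding error is at most $\delta/4$.
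\end{proof}

We remark that Rayleigh fading costs only a constant factor in power, if devices know their gains and power is averaged over the fading. A device with independent complex gains $h_1,h_2$ on two sub-channels sends $\bar h_iX_n/(|h_1|^2+|h_2|^2)$ on sub-channel $i$, and the BS adds the outputs. Since $\E(|h_1|^2+|h_2|^2)^{-1}<\infty$, no device has to be dropped.

The next three lemmas concern exact probes.

\begin{lemma}\label{lem:probe}
Fix $u$, and let $v=(s_t-u)/\Delta$ and $\beta=\beta(u)=\kappa e^{-\|v\|^2/2}$. For a fresh probe and every $z\in\mathbb R^d$,
\[
\E\cos\psi(u)=\beta,\qquad \E G=\beta v,\qquad
\E e^{\ip{G-\beta v}{z}}\le e^{2\|z\|^2}.
\]
\end{lemma}

\begin{proof}
We have $\psi(u)=\ip av+\xi$ modulo $2\pi$, and $\E\sin\xi=0$. The first two claims follow from $\E\cos\ip av=e^{-\|v\|^2/2}$ and its gradient in $v$. Let $X=\ip Gz$, and let $X'$ be an independent copy. Jensen's inequality, symmetry, convexity of $\cosh$ and $|X|\le|\ip az|$ give
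\[
\E e^{X-\E X}\le\E\cosh(X-X')\le\E\cosh(2X)\le\E\cosh(2\ip az)=e^{2\|z\|^2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:scale}
With probability at least $1-\delta/4$, the inequality $\|s_t-c\|\le\Delta$ holds throughout, and every update satisfies
\begin{equation}\label{eq:good}
\|v\|\ge1/4,\qquad \beta\ge1/13,\qquad |\hat\beta(u)-\beta|\le\alpha\beta .
\end{equation}
\end{lemma}

\begin{proof}
Condition on the history at the start of a stage with $\|s_t-c\|\le\Delta$. This inequality holds at the start of each round. Every estimate in the stage has $\|v\|\le2$, and so $\beta\ge e^{-5/2}>1/13$.

Consider the first $m_1$ estimates that would be computed if the stage never stopped. They are independent of its reference probes, because neither \eqref{eq:center} nor \eqref{eq:update} uses $\hat\beta$. The estimates actually tested form a prefix of this sequence. By Hoeffding's inequality, all of them satisfy $|\hat\beta-\beta|\le\alpha/13\le\alpha\beta$, except with probability $2m_1e^{-m_0\alpha^2/338}\le\delta/(4TJ)$.

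On this event, a passed test gives $\beta/\kappa\ge0.925/1.025>e^{-1/8}$. Then $\|v\|\le1/2$, so the new anchor and scale satisfy the invariant. A failed test gives $\beta/\kappa\le0.925/0.975<e^{-1/32}$, so $\|v\|\ge1/4$. A union bound over at most $TJ$ stages completes the proof.
\end{proof}

\section{Error and Convergence Analysis}

Index the updates of all rounds consecutively by $j$, and let
\[
A=\sum_j\beta_j\|v_j\|^2 .
\]
We first bound $A$, and then show that it controls both the error and the number of channel uses.

\begin{lemma}\label{lem:potential}
With probability at least $1-3\delta/4$, the conclusions of Lemma~\ref{lem:scale} hold and, simultaneously for all $\rho$,
\begin{equation}\label{eq:A}
(1-8\alpha)A\le\frac{1+\alpha}{1-\alpha}\cdot\frac{D(\rho)}{\lambda}
+520\Big(\KL(\rho\|\mu)+\ln\frac4\delta\Big).
\end{equation}
\end{lemma}

\begin{proof}
\emph{1) Growth of the total weight.} Condition on everything preceding the probe of update $j$, including $s_t$ and $u$, and suppose that $\|s_t-c\|\le\Delta$. Put $b=\beta v$, so $\|b\|\le e^{-1/2}$. Let $\Phi_j=\int W\,d\mu$ after the update. Lemma~\ref{lem:probe} gives
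\[
\E\Phi_j\le\Phi_{j-1}\int e^{\ip b{z(y)}-\|z(y)\|^2}\,dp(y).
\]
The exponent equals $\|b\|^2/4-\|z(y)-b/2\|^2$. It is therefore a decreasing function of the distance from $y_t$ to $u+65\Delta b$. This point lies within distance $65\Delta$ of $c$. Replacing $y_t$ by $\Proj_{c,65\Delta}(y_t)$ thus cannot decrease the exponent.

Let $z^\circ$ be the resulting value of $z$, and let $x=\ip b{z^\circ}$. Since $\|z^\circ\|\le66/130$, we have $|x|\le1/2$ and $x^2\le\|z^\circ\|^2$. The integrand is consequently at most $e^{x-x^2}\le1+x$. Hence
\[
\frac{\E\Phi_j}{\Phi_{j-1}}\le1+\frac{\eta\beta}{\Delta^2}\ip{s_t-u}{\bar m-u}\le1+\eta\alpha\beta\|v\|.
\]
The last step uses $\ip{s_t-u}{\tilde m-u}\le0$, which holds because $u$ is the projection of $\tilde m$ onto a ball containing $s_t$.

\emph{2) Two supermartingales.} It follows that $\Phi_j\exp(-\eta\alpha\sum_{i\le j}\beta_i\|v_i\|)$, stopped before any update with $\|s_t-c\|>\Delta$, is a nonnegative supermartingale starting at $1$. By Lemma~\ref{lem:probe} applied to $-z$, so is
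\[
\Psi_j=\int\exp\sum_{i\le j}\big(\ip{b_i-G_i}{z_i(y)}-2\|z_i(y)\|^2\big)\,d\mu(y).
\]
By Ville's inequality, each ever exceeds $4/\delta$ with probability at most $\delta/4$. Exclude these two events and the failure event of Lemma~\ref{lem:scale}. Then $\|v_j\|\le4\|v_j\|^2$ for all $j$. Applying the Cauchy--Schwarz inequality to the final values $\Phi$ and $\Psi$ gives
\begin{equation}\label{eq:cs}
\int\exp\Big(\frac12\sum_j\big(\ip{b_j}{z_j(y)}-5\|z_j(y)\|^2\big)\Big)d\mu(y)
\le\sqrt{\Phi\Psi}\le\frac4\delta\,e^{2\eta\alpha A}.
\end{equation}

\emph{3) Comparison with a trajectory.} For an update in round $t$, put $h=(y_t-u)/\Delta$. Since $10\eta\le\beta$,
\[
\ip bz-5\|z\|^2\ge\frac{\eta\beta}2\big(2\ip vh-\|h\|^2\big)
=\frac{\eta\beta}2\Big(\|v\|^2-\frac{\|s_t-y_t\|^2}{\Delta^2}\Big).
\]
Each listed weight is at most $\alpha/\lambda$, so the weights of a round sum to at most $(1+\alpha)/\lambda$. By \eqref{eq:good}, the sum of $\beta_j/\Delta_j^2$ over a round is at most $(1+\alpha)/((1-\alpha)\lambda)$. The exponent on the left of \eqref{eq:cs} is therefore at least
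\[
f(y)=\frac\eta4\Big(A-\frac{1+\alpha}{1-\alpha}\cdot\frac{D(y)}\lambda\Big).
\]
Finally, $\int f\,d\rho\le\KL(\rho\|\mu)+\ln\int e^f d\mu$ for every $\rho$. Multiplying by $4/\eta=520$ gives \eqref{eq:A}.
\end{proof}

\begin{theorem}\label{thm:main}
For all $N,d,T,\mu$ and every adaptively generated update sequence with $\|s_t\|\le R$, the following holds with probability at least $1-\delta$. Simultaneously for all $\rho$, MTF satisfies
\begin{align}
\Err&\le\Big(1+\frac\epsilon2\Big)D(\rho)+700\lambda\Big(\KL(\rho\|\mu)+\ln\frac4\delta+\frac T\epsilon\Big),\label{eq:err}\\
U&\le C\chi\Big(\KL(\rho\|\mu)+\frac{D(\rho)}\lambda\Big)+CU_0.\label{eq:uses}
\end{align}
\end{theorem}

\begin{proof}
Work on the events of Lemmas~\ref{lem:channel} and~\ref{lem:potential}. A round that returns its anchor has squared error at most $\Delta^2<\lambda/\alpha$. In any other round, the weights sum to at least $1/\lambda$. Convexity then gives
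\[
\|s_t-\hat s_t\|^2\le\lambda\sum_j\omega_j\|s_t-u_j\|^2\le(1+\alpha)\lambda\sum_j\beta_j\|v_j\|^2,
\]
where the sums run over that round. Thus $\Err\le(1+\alpha)\lambda A+T\lambda/\alpha$. For $\alpha\le1/40$,
\[
\frac{(1+\alpha)^2}{(1-\alpha)(1-8\alpha)}\le\frac1{1-11\alpha}\le1+\frac\epsilon2,
\qquad \frac{520(1+\alpha)}{1-8\alpha}\le700 .
\]
So \eqref{eq:A} implies \eqref{eq:err}. By \eqref{eq:good}, each update contributes at least $1/208$ to $A$. There are thus at most $208A$ updates, and \eqref{eq:uses} follows from \eqref{eq:A} and Lemma~\ref{lem:channel}.
\end{proof}

\begin{corollary}\label{cor:tuned}
Given $B\ge0$ and $0<D\le TR^2$, let $\Lambda=B+\ln(4/\delta)+T/\epsilon$ and $\lambda=\epsilon D/(2800\Lambda)$.

(a) With probability at least $1-\delta$, if some $\rho$ has $\KL(\rho\|\mu)\le B$ and $D(\rho)\le D$, then
\begin{equation}\label{eq:tuned}
\Err\le(1+\epsilon)D,\qquad U\le C(\chi B/\epsilon+U_0).
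\end{equation}

(b) Let $\delta=\epsilon D/(16TR^2)$. If a trajectory-dependent $\rho$ has $\E\KL(\rho\|\mu)\le B$ and $\E D(\rho)\le D$, then \eqref{eq:tuned} holds in expectation, with
\[
\Gamma=O\Big(\ln\frac{2T^2R^2(1+B)}{\epsilon D}\Big).
\]
\end{corollary}

\begin{proof}
Substitution in Theorem~\ref{thm:main} gives error at most $(1+3\epsilon/4)D$ and $O(\chi\Lambda/\epsilon+U_0)$ channel uses, which proves (a). In (b), the failure event adds at most $4TR^2\delta=\epsilon D/4$ to the expected error. It adds at most $\delta Tm_1=O(\Lambda)$ to the expected number of updates.
\end{proof}

For any compressor with a fixed decoder and $B$ bits in total, take $\mu$ uniform on the decoder's possible outputs and $\rho$ a point mass at the best one. The encoder is irrelevant, so it may be centralized and noncausal. Mixing the priors of several decoders adds only the logarithm of their number to $B$.

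Analog and hybrid schemes are also covered. Suppose that a decoder reads $M$ channel outputs whose average received signal-to-noise ratio is at most $S_0$. Let $\rho$ be its output law on the given updates, and let $\mu$ be its output law on independent $\mathcal N(0,(1+S_0)\sigma_0^2)$ inputs. The chain rule and data processing give $\KL(\rho\|\mu)\le\frac M2\ln(1+S_0)$.

For general $\mu$, computing \eqref{eq:center} can take exponential time. For the structure used in \cite{tcs,sun}, it is efficient. Fix $1\le k\le\min\{K,d/2\}$, an initial mask $\mathcal M_0$ with at most $K$ coordinates, and an alphabet of $2^q$ consecutive integer multiples of a step size. Call $y$ a \emph{$(K,k,q)$-TCS trajectory} if, with $y_0=0$, there are masks satisfying
\[
|\mathcal M_t|\le K,\qquad|\mathcal M_t\setminus\mathcal M_{t-1}|\le k,
\]
such that $y_t-y_{t-1}$ vanishes outside $\mathcal M_t$ and takes values in the alphabet on $\mathcal M_t$.

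\begin{corollary}\label{cor:tcs}
Given $0<D\le TR^2$, MTF can be run with a number of arithmetic operations per probe that is polynomial in $d,T,2^q,1/\epsilon$ and $\Gamma$, with the following guarantee. With probability at least $1-2\delta$, if some $(K,k,q)$-TCS trajectory has error at most $D$, then
\[
\Err\le(1+\epsilon)D,\qquad
U\le C\Big(\frac{\chi T}{\epsilon}\big(qK+k\ln(d/k)\big)+U_0\Big).
\]
\end{corollary}

\begin{proof}
Under $\mu$, let the coordinates evolve independently. A coordinate outside the mask enters it with probability $k/d$, and a coordinate inside stays with probability $1/2$. Inside the mask, its increment is uniform on the alphabet. Every TCS trajectory then has
\[
-\ln\mu(\{y\})\le T\big((q+1)K\ln2+k\ln(d/k)+2k\big),
\]
and Corollary~\ref{cor:tuned}(a) applies.

Each coordinate is a Markov chain whose state is its mask bit and its value, with $O(2^qT)$ states at any time. The factor in \eqref{eq:update} is a product over coordinates and involves only the current time. The forward recursion for hidden Markov models therefore gives the law of $y_t$ under $p$, and allows sampling from it. Clipped samples lie in a ball of radius $65\Delta$. By the bounded differences inequality, the mean of $O(\Gamma/\epsilon^2)$ samples is within $\alpha\Delta$ of $\bar m$, except with probability $\delta/(TJm_1)$. There are at most $TJm_1$ such computations.
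\end{proof}

The masks of TCS-H, with global and local sparsities $K^{[g]}$ and $K^{[l]}$, obey these constraints with $K=K^{[g]}+NK^{[l]}$ and $k=NK^{[l]}$. For fixed $q$, $\epsilon$ and $\snr$, MTF thus needs at most the order of channel uses of TCS-H with all devices scheduled, plus $U_0$. Its error is within $1+\epsilon$ of any target $D$ that masks and $q$-bit values chosen in hindsight can meet.

We now turn to training. Let $F$ be $L$-smooth and bounded below by $F^*$. Let $s_t-s_{t-1}=-\gamma\bar g_t$, where $\bar g_t$ is a conditionally unbiased estimate of $\nabla F(w_{t-1})$ with variance at most $\sigma^2/N$ and norm at most $G_0$. Take $R=\gamma G_0T$.

\begin{corollary}\label{cor:conv}
Suppose that, whatever models are broadcast, the best output of a given $B$-bit decoder has expected error at most $D$, where $0<D\le TR^2$. For $\gamma\le1/(2L)$, MTF achieves $\E U\le C(\chi B+U_0)$ and
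\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(w_t)\|^2\le\frac{4(F(w_0)-F^*)}{\gamma T}+\frac{2\gamma L\sigma^2}N+\frac{4L^2D}T .
\]
\end{corollary}

\begin{proof}
We use the perturbed iterates $x_t=w_0+s_t$ of \cite{stich,karimireddy}. Smoothness gives $2\ip{\nabla F(x_t)}{\nabla F(w_t)}\ge\|\nabla F(w_t)\|^2-L^2\|s_t-\hat s_t\|^2$, and hence
\[
\E F(x_{t+1})\le\E F(x_t)-\frac\gamma4\E\|\nabla F(w_t)\|^2+\frac{\gamma L^2}2\E\|s_t-\hat s_t\|^2+\frac{\gamma^2L\sigma^2}{2N}.
\]
Sum over $t$, and apply Corollary~\ref{cor:tuned}(b) with $\epsilon=1$.
\end{proof}

Thus a total-error bound of this kind for a single transmitter carries over to $N$ devices on a noisy channel, with no assumption relating their losses.

\section{Lower Bounds and Comparison}

Let $S=(S_1,\dots,S_T)$ be any random trajectory with $\|S_t\|\le R$. Its rate-distortion function is
\[
\RD(D)=\inf\Big\{I(S;Y):\ \E\sum_t\|S_t-Y_t\|^2\le D\Big\},
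\]
with no causality constraint. A \emph{split} of $S$ is a joint law of local trajectories whose average is $S$, independent of the protocol's randomness. Consider all zero-delay protocols with $\E\Err\le D$ for every split. They may be analog, digital or hybrid, and may use unlimited feedback. Let $U^*(D)$ be the infimum of their worst-case expected number of channel uses.

\begin{theorem}\label{thm:rd}
For every such source, every $N$, $0<D\le TR^2$ and $\epsilon\in(0,1]$,
\[
\frac{2\,\RD((1+\epsilon)D)}{\ln(1+\snr)}\le U^*((1+\epsilon)D)\le C\Big(\frac{\chi\,\RD(D)}\epsilon+U_0\Big),
\]
where $U_0$ is as in Corollary~\ref{cor:tuned}(b) with $B=\RD(D)+1$.
\end{theorem}

\begin{proof}
For the upper bound, choose $Y$ with distortion at most $D$ and $I(S;Y)\le\RD(D)+1$. Let $\mu$ be the law of $Y$, and $\rho$ its conditional law given $S$. Then $\E\KL(\rho\|\mu)=I(S;Y)$, and Corollary~\ref{cor:tuned}(b) applies.

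For the lower bound, give $NS$ to device $1$ and zero to the others. Condition on all protocol randomness not private to device $1$. The past channel outputs then determine the other devices' inputs, and whether the next channel use takes place. Each use that takes place reveals at most $\frac12\ln(1+\snr)$ nats about $S$. The chain rule and data processing give $I(S;\hat S)\le\frac12\ln(1+\snr)\,\E U$.
\end{proof}

The ratio of the two channel factors is
\[
\chi\ln(1+\snr)=O\big(\min\{\ln(2N),\ \ln(2+\snr)\}\big).
\]
It is bounded for all $N$ when $\snr$ is bounded above, and for all $\snr$ when $N$ is bounded. The next result shows that the factor $1/\epsilon$ is nearly unavoidable.

\begin{theorem}\label{thm:eps}
Let $N\ge2$ and $0<\epsilon\le1/144$. For all $d$ and $T$, there is a bounded source such that, for $D=dT/4$,
\[
\RD(D)=O\big(dT\epsilon^2\ln(1/\epsilon)\big),\qquad
U^*((1+\epsilon)D)=\Omega\Big(\frac{dT\epsilon}{\ln(1+\snr)}\Big).
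\]
The lower bound holds even if the devices know their future updates.
\end{theorem}

\begin{proof}
\emph{1) Source and split.} Put $h=\lceil\epsilon^{-1/2}\rceil\ge12$, $p_0=4\epsilon/h^2\le4\epsilon^2$ and $M=32h$. Let the $dT$ entries $S_i$ be independent, equal to $h$ with probability $p_0$ and otherwise to a fair bit $\zeta_i$. Describing the positions of the entries equal to $h$, and reproducing the others by $1/2$, gives $\RD(D)\le dTp_0\ln(e/p_0)$. This proves the first claim.

Devices $1$ and $2$ hold $Nx$ and $-Nx'$, where $x-x'=S$, and the others hold zero. For each $i$, independently draw a uniform offset $a_i\in\{1,\dots,M\}$ and a uniform side $\tau_i\in\{1,2\}$. Set
\[
(x_i,x_i')=\begin{cases}
(a_i+h,\ a_i),&S_i=h,\\
(a_i+\zeta_i,\ a_i),&S_i\ne h,\ \tau_i=1,\\
(a_i,\ a_i-\zeta_i),&S_i\ne h,\ \tau_i=2.
\end{cases}
\]
Let $V_i=(a_i,\tau_i,\mathbf 1\{S_i=h\})$. Given $V$, the entries are independent, and $x$ is independent of $x'$.

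\emph{2) Information cost.} Take a protocol with $\E U<\infty$ and $\E\Err\le(1+\epsilon)D$. Write the channel noise as $Z_1+Z_2$, with independent Gaussian parts of variance $\sigma_0^2/2$. Let the transcript $\Pi$ contain all pairs $(X_1+Z_1,X_2+Z_2)$ and all protocol randomness not private to devices $1$ and $2$. It determines the feedback and the output. Put $I_i=I(\zeta_i;\Pi\mid V,S_i\ne h)$, and let $\bar I$ be the average of the $I_i$. Conditional independence and the capacity argument above give
\begin{equation}\label{eq:info}
(1-p_0)\,dT\,\bar I\le I(x,x';\Pi\mid V)\le I(x,x';\Pi)\le\ln(1+2\snr)\,\E U .
\end{equation}
Since $h^2\le4/\epsilon$, it suffices to show that $\bar I>1/(256h^2)$.

\emph{3) Detecting a large entry.} Fix $i$. Let $P_{a,b}$ be the law of $(V_{-i},\Pi)$ when $(x_i,x_i')$ is set to $(a,b)$, restricted to terminating runs. Its mass is at most one, and equals one for pairs that occur in the split. Given $V_{-i}$, the two devices have independent inputs and separate noises. The density of $P_{a,b}$ therefore factors as $f_ag_b$ with respect to a common measure.

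Let $\mathrm{BC}(P,P')=\int\sqrt{dP\,dP'}$, and let $H=\sqrt{1-\mathrm{BC}}$ be the Hellinger metric on probability measures. For $a\le M-h$, the inequality $g_a+g_{a+h}\ge2\sqrt{g_ag_{a+h}}$ gives
\[
\mathrm{BC}(P_{a+h,a},P_{a,a})+\mathrm{BC}(P_{a+h,a+h},P_{a,a+h})\ge2\,\mathrm{BC}(P_{a+h,a+h},P_{a,a}).
\]
The second term is at most one, so
\begin{equation}\label{eq:z}
H^2(P_{a+h,a},P_{a,a})\le2H^2(P_{a+h,a+h},P_{a,a}).
\end{equation}
If a fair bit selects one of two laws $P,P'$, then a sample carries at least $(\ln2)H^2(P,P')$ nats about the bit \cite{baryossef}. Averaging over the offset and the side yields
\[
\sum_{a=1}^M\big(H^2(P_{a,a},P_{a+1,a})+H^2(P_{a,a},P_{a,a-1})\big)\le4MI_i .
\]
For $a\le M-h$, the staircase from $(a,a)$ to $(a+h,a+h)$ consists of $2h$ of these edges. Each edge belongs to at most $h$ staircases. The triangle and Cauchy--Schwarz inequalities, together with \eqref{eq:z}, give
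\begin{equation}\label{eq:hell}
\frac1M\sum_{a=1}^MH^2(P_{a+h,a},P_{a,a})\le16h^2I_i+\frac hM .
\end{equation}

\emph{4) Distortion.} Suppose that $\bar I\le1/(256h^2)$. For $r\in\{0,h\}$, let $q_r$ be the average over $i$ of $\Pr(\hat S_i\ge h/2\mid S_i=r)$. The distortion per entry is at most $1/2$, and $\Pr(S_i=0)\ge1/4$. Hence $q_0\le8/h^2$. Every event $\mathcal F$ satisfies $P(\mathcal F)\le2P'(\mathcal F)+4H^2(P,P')$, by the triangle inequality in $L^2$. So \eqref{eq:hell} gives
\[
q_h\le\frac{16}{h^2}+64h^2\bar I+\frac{4h}M\le\frac19+\frac14+\frac18<\frac12 .
\]
Entries equal to $h$ thus contribute at least $p_0h^2/8=\epsilon/2$ to the distortion per entry. Given $S_i\ne h$, Pinsker's inequality shows that any estimate of $\zeta_i$ from $(\Pi,V)$ has mean squared error at least $1/4-I_i/2$. The distortion per entry is therefore at least
\[
\frac{1-p_0}4-\frac{\bar I}2+\frac\epsilon2\ge\frac14-\frac\epsilon{144}-\frac\epsilon{512}+\frac\epsilon2>\frac{1+\epsilon}4,
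\]
which is a contradiction.
\end{proof}

For this source, $U_0$ grows only polylogarithmically in $d$. At fixed $\snr$, the factor $1/\epsilon$ in Theorem~\ref{thm:rd} is therefore optimal up to $O(\ln(1/\epsilon))$. A single device holding $S$ could simply send the positions of the large entries in each round. The loss is caused by splitting the source among devices.

Finally, TCS-H has no guarantee like Corollary~\ref{cor:tuned}, even with identical devices, full participation, no noise and no quantization. Let $T=\lfloor(d-K^{[g]})/K^{[l]}\rfloor$, and choose $T$ disjoint blocks of $K^{[l]}$ coordinates outside the initial global mask. On that mask, let $s_t$ equal $3$ for odd $t$ and $0$ for even $t$. Let it equal $1+t/T$ on block $t$, and zero elsewhere. The global mask never changes. The local mask selects block $t$ in round $t$, so earlier blocks are never corrected, and $\Err\ge K^{[l]}T(T-1)/2$. The zero trajectory needs no bits and has error at most $9T(K^{[g]}+K^{[l]})$. The ratio of the two errors is at least
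\[
\frac{d-K^{[g]}-2K^{[l]}}{18(K^{[g]}+K^{[l]})}.
\]

\section{Conclusions}

We have shown that any temporal structure available to a centralized, noncausal compressor can be exploited over the air, with zero delay and arbitrarily heterogeneous devices. At fixed signal-to-noise ratio, the loss is a constant factor in error and in channel uses, plus a polylogarithmic overhead per round.

The result has limits. The constants are large, $\lambda$ must be chosen for the target error, and the downlink updates are dense. The benchmark is evaluated on the trajectory that training actually generates, which may be less compressible than that of an uncompressed run. Open problems include closing the $\ln(1/\epsilon)$ gap, determining the loss when $N$ and $\snr$ grow together, and finding efficient receivers for other structures, such as low rank.

\end{document}
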